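\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Tr}{Tr}

\title{Adjoint Matching with Degenerate Controlled Diffusion:\\ An Evans--Krylov Theorem for Arbitrary Noise Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjoint matching has been extended to stochastic optimal control problems in which the control acts on both the drift and the diffusion. Its guarantees presuppose a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. The Evans--Krylov theorem supplies one when the noise is nondegenerate. We prove an Evans--Krylov theorem for degenerate noise. The noise acts along an arbitrary family of smooth bounded vector fields, and the control chooses a uniformly positive covariance within this family. The control may also steer along the fields and their first Lie brackets. For all smooth bounded costs and all horizons, the value function has H\"older continuous second derivatives along the fields and solves the HJB equation classically. If the minimized Hamiltonian is smooth, the value function is $C^\infty$ in all variables. We assume no H\"ormander condition, no constant rank and no convexity in the state. Under strict convexity in the control with a smooth interior minimizer, it follows that the basic adjoint matching loss has a smooth critical point, which is the optimal control. The list of steering directions is sharp: wherever the noise is nonzero, any further direction produces a kink for some smooth cost.
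\end{abstract}

\section{Introduction}

Stochastic optimal control (SOC) is now a standard way to fine-tune diffusion models and to train samplers. Adjoint matching \citep{DDKC25,Havens25} solves these problems by fitting a feedback control to an adjoint state computed along simulated paths. \citet{DH26} derived the method from the Hamiltonian formulation of SOC and extended it to control-dependent drift and diffusion. They showed that, for Hamiltonians convex in the control, a critical point of their \emph{basic adjoint matching} (BAM) loss is optimal.

That result assumes a classical cost-to-go, and its authors leave this assumption unexamined. The assumption decides whether the method has anything to find: when the value function has a kink, the loss has no smooth critical point. The identity $q_t=\nabla^2V\sigma$ for the martingale integrand of the stochastic maximum principle (SMP) depends on the same regularity.

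For nondegenerate noise, classical solvability is the theorem of \citet{Evans82} and \citet{Krylov82}. Noise is often degenerate, however. It may act only on velocities, or the state may carry running averages, or a mechanical system may be shaken along a few axes. The general theory then gives semiconcavity and bounded second derivatives in the noisy directions \citep{Krylov80,Lions83}. It does not give their continuity, and with controlled diffusion the optimal feedback is a function of these very derivatives. The usual proof of continuity rests on the Krylov--Safonov Harnack inequality, which fails for general degenerate fields.

In this paper we obtain classical solutions without a Harnack inequality for the degenerate operator. Our contributions are the following.

\begin{itemize}
\item \textbf{An Evans--Krylov theorem for arbitrary noise fields (Theorem~\ref{thm:ek}).} Suppose the control modulates a fixed family of noise fields and steers along these fields and their first brackets. Then the second derivatives of the value function along the fields are H\"older continuous. The control set is any compact set. To our knowledge, this is new already for two noncommuting fields in $\R^3$.

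\item \textbf{Smoothness in every direction (Theorem~\ref{thm:smooth}).} If the minimized Hamiltonian is smooth, so is the value function, including in directions that the noise never reaches.

\item \textbf{Sharpness for every family of fields (Theorem~\ref{thm:sharp}).} At any point where the noise is nonzero, steering in any other direction creates a kink for some smooth cost. H\"ormander's condition does not prevent this.

\item \textbf{Existence of the critical point of adjoint matching (Corollary~\ref{cor:am}).} For this class of dynamics, the regularity assumed by \citet{DH26} follows from hypotheses on the data.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:background} fixes the control problem and recalls the results we use. Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:am} applies them to adjoint matching and the SMP. Section~\ref{sec:related} discusses earlier work. The theorems are proved in Appendices~\ref{app:ek}--\ref{app:sharp}.

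\section{Background}\label{sec:background}

\subsection{Stochastic Optimal Control Formulation}

Let $\mathsf U$ be a compact subset of a Euclidean space. For a progressively measurable $\mathsf U$-valued control $u$, set
\begin{align*}
\dd X_s&=b(X_s,u_s,s)\,\dd s+\sigma(X_s,u_s,s)\,\dd B_s,\qquad X_t=x\in\R^d,\\
J(u;x,t)&=\E\Big[\int_t^Tf(X_s,u_s,s)\,\dd s+g(X_T)\Big],\qquad V(x,t)=\inf_uJ(u;x,t).
\end{align*}
The Hamiltonian is
\[
H(x,t;u,p,N)=f(x,u,t)+\langle b(x,u,t),p\rangle+\tfrac12\Tr\big(\sigma\sigma^\top(x,u,t)N\big).
\]
For bounded Lipschitz data, $V$ is the unique bounded uniformly continuous viscosity solution of $\partial_tV+\min_uH(x,t;u,\nabla V,\nabla^2V)=0$ with $V(\cdot,T)=g$ \citep{FS06}. We write $C_b^\infty$ for smooth functions that are bounded together with all their derivatives.

\subsection{The Basic Adjoint Matching Objective}

For a feedback $u(x,t)$, the BAM loss of \citet{DH26} is $\int_0^TH(X_t,t;u(X_t,t),a_t,A_t)\,\dd t$. The path starts from a law $P_0$, and $a_t,A_t$ are conditionally unbiased estimates of $\nabla J(u;X_t,t)$ and $\nabla^2J(u;X_t,t)$. The path and the estimates are held fixed when the loss is differentiated. By their Theorem~1, the first variation of the expected loss in a direction $v$ is
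\begin{equation}\label{eq:variation}
\E\int_0^T\big\langle v,\nabla_uH\big(\cdot\,;u,\nabla J(u),\nabla^2J(u)\big)\big\rangle(X_t,t)\,\dd t.
\end{equation}
A \emph{critical point} is a feedback for which \eqref{eq:variation} vanishes for every $v\in C_b^\infty$.

\subsection{Classical Regularity Results}\label{sec:classical}

\paragraph{Semiconcavity.} If the data and their first two derivatives in $x$ are bounded, then $V$ is bounded, Lipschitz and semiconcave in $x$. The constants do not depend on any nondegeneracy of $\sigma$ \citep[Chapter~IV]{FS06}.

\paragraph{The Evans--Krylov theorem.} Let $F$ be concave and uniformly elliptic, and let $h$ be a continuous viscosity solution of $\partial_sh+F(\nabla^2h)=0$ on $B_R\times[0,R^2]$. For some $\bar\alpha>0$, the parabolic $C^{2+\bar\alpha}$ seminorm of $h$ on $B_{R/2}\times[0,R^2/4]$ is at most
\begin{equation}\label{eq:EK}
CR^{-2-\bar\alpha}\big(\sup|h|+R^2|F(0)|\big),
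\end{equation}
where $C$ and $\bar\alpha$ depend only on the dimension and the ellipticity constants \citep{Krylov82,Wang92}. Moreover, a uniformly nondegenerate HJB equation with $C_b^\infty$ data has a solution whose derivatives $\partial_tV,\nabla V,\nabla^2V$ are bounded and H\"older continuous \citep[Section~6.4]{Krylov87}.

\paragraph{Bony's invariance theorem.} Let $\mathcal K$ be a closed set and $Y$ a locally Lipschitz vector field. Suppose that whenever a closed ball meets $\mathcal K$ at a single boundary point, $Y$ is tangent to the ball there. Then every integral curve of $Y$ that meets $\mathcal K$ lies in $\mathcal K$ \citep[Th\'eor\`eme~2.1]{Bony69}.

\section{Regularity of the Value Function}\label{sec:main}

Fix vector fields $\Sigma_0,\Sigma_1,\dots,\Sigma_m$ depending on $(x,t)$. Write $D_k=\Sigma_k\cdot\nabla$ and $[\Sigma_j,\Sigma_k]=D_j\Sigma_k-D_k\Sigma_j$. Let $\Sigma$ be the matrix with columns $\Sigma_1,\dots,\Sigma_m$. Indices $j,k$ run from $1$ to $m$.

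\paragraph{Assumptions and scope.}
We assume that
\begin{equation}\label{eq:structure}
\sigma=\Sigma\gamma,\qquad
b=\Sigma_0+\frac12\sum_{j,k}(\gamma\gamma^\top)_{jk}D_j\Sigma_k+\sum_k\beta_k\Sigma_k+\sum_{j<k}\vartheta_{jk}[\Sigma_j,\Sigma_k].
\end{equation}
Here $\gamma,\beta,\vartheta$ are functions of $(x,u,t)$, the matrix $\vartheta$ is antisymmetric, and $\gamma\gamma^\top\ge2\lambda I_m$ for some $\lambda>0$. The second term of $b$ is the It\^o--Stratonovich correction, which makes \eqref{eq:structure} independent of coordinates. The functions $\Sigma_0,\Sigma,\gamma,\beta,\vartheta,f,g$ are $C_b^\infty$ in $(x,t)\in\R^d\times\R$, uniformly in $u$, and uniformly continuous in $u$.

Nothing else is required of the fields. They may vanish or change rank, and their brackets need not span $\R^d$. We call $d,m,T,\lambda$ and the above derivative bounds the \emph{structure bounds}. Our constants depend on them, and we make no claim about their growth with the dimension.

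With $c=\frac12\gamma\gamma^\top+\vartheta$, the generator is $D_0+\sum c_{jk}D_jD_k+\sum\beta_kD_k$. Put $\DD V=(D_jD_kV,D_kV)_{j,k}$. For $M=(M_{jk},M_k)_{j,k}$, define
\[
\mathsf H(x,t;u,M)=f+\sum_{j,k}c_{jk}M_{jk}+\sum_k\beta_kM_k,\qquad F(x,t,M)=\min_{u\in\mathsf U}\mathsf H(x,t;u,M).
\]
The HJB equation becomes
\begin{equation}\label{eq:hjb}
(\partial_t+D_0)V+F(x,t,\DD V)=0,\qquad V(\cdot,T)=g.
\end{equation}

\begin{theorem}[Evans--Krylov theorem for arbitrary noise fields]\label{thm:ek}
Under \eqref{eq:structure}, the derivatives $D_kV$, $D_jD_kV$ and $(\partial_t+D_0)V$, taken along integral curves, exist everywhere on $\R^d\times[0,T]$. They are bounded and uniformly H\"older continuous in $(x,t)$, with exponent and norms depending only on the structure bounds. Equation \eqref{eq:hjb} holds at every point.
\end{theorem}

The proof, in Appendix~\ref{app:ek}, runs as follows. At small scales the problem looks like an equation on the free nilpotent group of step two, whose coordinates are the noise increments and their L\'evy areas. Semiconcavity becomes exact concavity in the area variables. We show that this concavity, combined with the strong maximum principle, forces a blow-up limit to be affine in those variables. What remains is a uniformly parabolic equation in the increments, to which \eqref{eq:EK} applies.

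Let $R_0$ be the a priori bound for $|\DD V|$ fixed at the start of Appendix~\ref{app:ek}. It depends only on the structure bounds.

\begin{theorem}[Smoothness in every direction]\label{thm:smooth}
Assume \eqref{eq:structure}, and suppose that $F$ is $C_b^\infty$ on the set $\{|M|\le R_0+1\}$. Then $V\in C_b^\infty(\R^d\times[0,T])$.
\end{theorem}

The operator need not be hypoelliptic, so this does not follow from a Schauder bootstrap. Appendix~\ref{app:smooth} uses a weighted energy estimate instead.

\begin{remark}[Examples]
The choice $\Sigma=I$ is the classical nondegenerate case. Constant fields spanning the velocity directions give kinetic models, with a bounded transport field, in which both force and temperature are controlled. For the unicycle, $\Sigma_1=(\cos x_3,\sin x_3,0)$ and $\Sigma_2=(0,0,1)$. These fields and their bracket span $\R^3$, so any controlled drift and any uniformly positive controlled $2\times2$ covariance are allowed.
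\end{remark}

The lower bound on $\gamma\gamma^\top$ cannot be dropped. A controller who can switch the noise off faces an optimal stopping problem, where second derivatives generally jump at the free boundary. The next result shows that the drift in \eqref{eq:structure} cannot be generalized by adding a direction.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Sigma_0,\dots,\Sigma_m$ and $G$ be $C_b^\infty$ vector fields, and let $t_0\in[0,T)$. Suppose that at $(x_0,t_0)$ we have $\Sigma\ne0$ and $G\notin\operatorname{span}\{\Sigma_k,[\Sigma_j,\Sigma_k]\}$. Consider the generator and costs
\[
D_0+\tfrac12\sum_kD_k^2+u\,G\cdot\nabla,\qquad u\in[-R,R],\qquad f=\tfrac12u^2+f_0(x,t),\qquad g=0.
\]
There are $R>0$ and $f_0\in C_c^\infty$ such that, for $t>t_0$, $V$ is smooth and the control constraint is inactive, while
\[
V(x_0+x,t_0)=V(x_0,t_0)+\langle p_0,x\rangle-|\langle\nu,x\rangle|+O(|x|^2)
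\]
for vectors $p_0,\nu$ with $\langle\nu,G(x_0,t_0)\rangle\neq0$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It applies in particular when $G$ is a bracket of length three, or a bracket with $\Sigma_0$, that lies outside the stated span.

\section{Connecting Regularity to Adjoint Matching and the Maximum Principle}\label{sec:am}

For statements about the BAM loss, we assume that $\mathsf U$ is convex and that the data are $C_b^\infty$ in $(x,u,t)$ when $u$ ranges over compact subsets of its interior. Let $\mathcal U$ be the set of $C_b^\infty$ feedbacks with values in such a subset.

\begin{corollary}[Verification and existence of the critical point]\label{cor:am}
Assume \eqref{eq:structure}.
\begin{enumerate}
\item[(i)] Every control satisfies
\[
J(u;x,t)-V(x,t)=\E\int_t^T\big[\mathsf H(X_s,s;u_s,\DD V)-F(X_s,s,\DD V)\big]\,\dd s.
\]
Hence a control is optimal if and only if it minimizes $\mathsf H$ almost everywhere along its own path.
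\item[(ii)] Suppose that $\mathsf H$ is strictly convex in $u$. Suppose also that on $\{|M|\le R_0+1\}$ its minimizer $\mathsf u(x,t,M)$ is $C_b^\infty$, with values in a compact subset of the interior of $\mathsf U$. Then $u^*=\mathsf u(x,t,\DD V)$ belongs to $\mathcal U$, is optimal, and is a critical point of the BAM loss. If $P_0$ has full support, it is the only critical point in $\mathcal U$. Its SMP adjoint pair is $p_t=\nabla V(X_t,t)$, $q_t=\nabla^2V(X_t,t)\,\sigma(X_t,u^*,t)$, and both are bounded.
\end{enumerate}
In contrast, if $P_0$ has full support, the problem of Theorem~\ref{thm:sharp} has no critical point in $\mathcal U$.
\end{corollary}

\begin{proof}
Appendix~\ref{app:ek} provides smooth functions $V^\kappa$ such that $V^\kappa$, $\DD V^\kappa$ and $(\partial_t+D_0)V^\kappa$ converge boundedly and locally uniformly to the corresponding expressions for $V$. Apply It\^o's formula to $V^\kappa$ and pass to the limit to get (i).

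In (ii), $F=\mathsf H(\cdot\,;\mathsf u,\cdot)$ is smooth, so $V\in C_b^\infty$ by Theorem~\ref{thm:smooth}, and $u^*\in\mathcal U$. By (i), $J(u^*)=V$. Thus \eqref{eq:variation} vanishes. The formula for $(p,q)$ is the usual relation between the SMP and a smooth value function \citep[Chapter~5, Theorem~4.1]{YZ99}.

Finally, let $u\in\mathcal U$ be critical and let $P_0$ have full support. The closed-loop equation generates a flow of diffeomorphisms \citep{Kunita90}, so $J(u)\in C_b^\infty$ and each $X_t$ has full support. Hence $\nabla_uH=0$ everywhere. By convexity, $J(u)$ solves the HJB equation, so $J(u)=V$. In (ii) this gives $u=u^*$. In Theorem~\ref{thm:sharp} it is impossible.
\end{proof}

The hypotheses of (ii) hold, for example, when $c$ and $\beta$ are affine in $u$, $\mathsf U$ is the unit ball, and $f=f_0(x,t)-\sqrt{1-|u|^2}$.

\section{Related work}\label{sec:related}

\paragraph{Adjoint matching and successive approximations.}
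\citet{DH26} connect adjoint matching to the method of successive approximations. \citet{KSS21} and \citet{JL26} study variants of that method with controlled diffusion, and prove descent and asymptotic stationarity. \citet{RSZ23} allow degenerate uncontrolled noise and prove linear convergence of a feedback iteration under conditions such as a short horizon or a large discount. Our results concern the existence and regularity of the feedback that such methods seek.

\paragraph{Degenerate Bellman equations.}
The closest general results are those of \citet{Krylov80} and \citet{Lions83}, which bound second derivatives in the directions of nondegeneracy. Lemma~\ref{lem:basic}(i) is a version of their estimate, and Theorem~\ref{thm:ek} improves it from boundedness to H\"older continuity. \citet{BHTY23} obtain classical regularity for degenerate problems under convexity assumptions. \citet{HJL22} study first derivatives for degenerate fully nonlinear equations. For noncommuting fields and measurable coefficients, the Harnack inequalities we know of restrict the ellipticity ratio \citep{GT11,AGT17}. We need no such restriction, but we use smooth data on the whole space. We do not prove an interior estimate for arbitrary bounded solutions.

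\paragraph{Critical diffusion and shocks.}
A bracket has the same scaling as the diffusion. In this respect our threshold resembles the one for Hamilton--Jacobi equations with the half-Laplacian \citep{Silvestre11}. \citet{CGM18} construct singularities for the Burgers equation with transverse viscosity, a case of commuting fields.

\paragraph{Techniques.}
We use approximation by polynomials and blow-up as in \citet{Caffarelli89} and \citet{Simon97}, and lifting to a free nilpotent group as in \citet{RS76}. The weight in Appendix~\ref{app:smooth} adapts the small-oscillation device of \citet{LSU68}. Appendix~\ref{app:sharp} is a viscous-layer expansion in the spirit of \citet{GX92}, with a viscosity that vanishes at one point.

\section{Conclusion}

Degenerate noise does not obstruct classical solvability when the control modulates a fixed family of noise fields and steers within their first brackets. In this class, the regularity that adjoint matching requires is a consequence of the data. One further steering direction can leave the loss without a smooth critical point. We have not treated unbounded or square-root coefficients, the dependence of the constants on dimension, or the convergence of training.

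\appendix

\section{Proof of Theorem~\ref{thm:ek}: Second Derivatives along the Noise}\label{app:ek}

\paragraph{Reduction to a priori estimates.}
Call a problem \emph{regular} if $F$ is smooth and $V\in C_b^\infty$. For $0<\kappa\le1$, add the fields $\sqrt\kappa\,\partial_1,\dots,\sqrt\kappa\,\partial_d$ to the family, and add the sum of their squares to the generator. Replace $F$ by its mollification in $(x,t,M)$ at scale $\kappa$. An average of minima is the infimum, over measurable selections of $u$, of the averaged affine functions. So the new equation is again an HJB equation of the form \eqref{eq:hjb}, with $\gamma=(c+c^\top)^{1/2}$ and with structure bounds independent of $\kappa$. Compactness of the control set plays no role below.

The new equation is uniformly nondegenerate. By Section~\ref{sec:classical} and linear Schauder theory, it is regular. Lemma~\ref{lem:basic} bounds $|\DD V^\kappa|$ by a constant $R_0$ and shows that the value functions $V^\kappa$ are equi-Lipschitz. By stability and uniqueness of viscosity solutions, $V^\kappa\to V$ locally uniformly.

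It therefore suffices to bound a H\"older norm of $\DD V$ for regular problems in terms of the structure bounds. Indeed, $\DD V^\kappa$ then converges locally uniformly by Arzel\`a--Ascoli. The term $\kappa\Delta V^\kappa$ is equicontinuous and tends to zero in distributions, hence locally uniformly. Integrating along integral curves and passing to the limit gives the theorem.

\paragraph{The model group.}
Let $\GG$ consist of the pairs $(a,z)$ with $a\in\R^m$ and $z=(z_{jk})_{j<k}$, with product
\[
(a,z)(a',z')=\big(a+a',\,z_{jk}+z'_{jk}+\tfrac12(a_ja'_k-a_ka'_j)\big).
\]
Its left-invariant fields
\[
\hat D_k=\partial_{a_k}+\tfrac12\sum_{j<k}a_j\partial_{z_{jk}}-\tfrac12\sum_{j>k}a_j\partial_{z_{kj}}
\]
satisfy $[\hat D_j,\hat D_k]=\partial_{z_{jk}}$, and concatenations of their integral curves connect $\GG$. We adjoin an additive time variable and write $q=(a,z,s)\in\GG_+=\GG\times[0,\infty)$. Put
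\[
\delta_rq=(ra,r^2z,r^2s),\qquad Q_r=\{|a|\le r,\ |z|\le r^2,\ 0\le s\le r^2\}.
\]
Let $\mathcal P$ be the span of $1,a_k,a_ja_k,z_{jk},s$. It is invariant under dilations and left translations. Define the \emph{excess}
\[
\ex(W;q,r)=r^{-2}\inf_{P\in\mathcal P}\sup_{qQ_r}|W-P|.
\]

For a base point $(x,t)$, with all coefficients evaluated there, set
\[
\Gamma_{x,t}(q)=x+\sum_ka_k\Sigma_k+\frac12\sum_{j,k}a_ja_kD_j\Sigma_k+\sum_{j<k}z_{jk}[\Sigma_j,\Sigma_k]+s\Sigma_0.
\]
This map need not be injective or surjective. Direct computation and Taylor's formula give
\begin{equation}\label{eq:chart}
\hat D_k\Gamma_{x,t}=\Sigma_k+\sum_ja_jD_j\Sigma_k,\qquad
\Gamma_{\Gamma_{x,t}(q),\,t+s}(q')=\Gamma_{x,t}(qq')+O(r^3)\quad(q,q'\in Q_r).
\end{equation}

Consider a regular problem. Let $\dot g=\partial_tV(\cdot,T)$, and extend $V$ to $T\le t\le T+1$ by $g+(t-T)\dot g$. For $t\le T$ and $r\le1$, set
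\[
\hat V_{x,t}(q)=V(\Gamma_{x,t}(q),t+s),\qquad e(x,t,r)=\ex(\hat V_{x,t};0,r).
\]
With $\hat\DD=(\hat D_j\hat D_k,\hat D_k)$, the first identity in \eqref{eq:chart} gives $\hat\DD\hat V_{x,t}(0)=\DD V(x,t)$.

\paragraph{Conclusion from the decay of the excess.}
By Lemma~\ref{lem:decay}, $e\le Cr^\alpha$. Let $P_r$ be the $L^2(Q_r)$ projection of $\hat V_{x,t}$ onto $\mathcal P$. Then $|\hat V_{x,t}-P_r|\le Cr^{2+\alpha}$ on $Q_r$. Summing over dyadic scales gives $|\hat\DD P_r(0)-\DD V(x,t)|\le Cr^\alpha$.

Since $V$ is Lipschitz, moving the base point a distance $\delta\le1$ changes $\hat V_{x,t}$ by at most $C\delta$ on $Q_1$. It thus changes $\hat\DD P_r(0)$ by at most $C\delta/r^2$. Taking $r=\delta^{1/(2+\alpha)}$ shows that $\DD V$ is H\"older continuous with exponent $\alpha/(2+\alpha)$. This proves Theorem~\ref{thm:ek}, given the following lemmas.

\medskip
For a regular problem, write $p=\nabla V$ and $|D\varphi|^2=\sum_k|D_k\varphi|^2$. The linearized operator is
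\[
\LL=\partial_t+D_0+F_M(x,t,\DD V)\cdot\DD=\partial_t+D_0+\sum c^*_{jk}D_jD_k+\sum\beta_k^*D_k.
\]
The vector $\beta^*$ is bounded. The matrix $c^*$ lies in a fixed compact convex set $\mathcal C$ of matrices whose symmetric parts are at least $\lambda I$.

\begin{lemma}[Basic estimates]\label{lem:basic}
For a regular problem, the following hold with constants depending only on the structure bounds.
\begin{enumerate}
\item[(i)] $|V|+|\nabla V|+|\partial_tV|+|\DD V|\le C$ and $\nabla^2V\le CI$.
\item[(ii)] $|\dot g|+|\nabla\dot g|\le C$ and $|V-g-(t-T)\dot g|\le C(T-t)^{3/2}$ for $t\le T$.
\item[(iii)] $|\LL(YV)|\le C(1+|Dp|)$ for $Y=\partial_i$, $D_k$ or $[D_j,D_k]$.
\end{enumerate}
\end{lemma}

Call an upper semicontinuous function $\omega$ on $\GG_+$ a \emph{subsolution} if, for every smooth $\phi$,
\[
\partial_s\phi+\max_{c\in\mathcal C}\sum c_{jk}\hat D_j\hat D_k\phi\ge0
\]
at each local maximum of $\omega-\phi$ relative to $\GG_+$. Points with $s=0$ are included.

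\begin{lemma}[Liouville theorem in the area variables]\label{lem:liouville}
Let $W$ be continuous on $\GG_+$ and concave in $z$, with $\ex(W;q,r)\le2$ for all $q,r$. Suppose each left derivative $\partial^-_{z_{jk}}W$ is a subsolution. Then $W=h(a,s)+\langle w_0,z\rangle$ for a function $h$ and a constant $w_0$.
\end{lemma}

\begin{lemma}[Decay of the excess]\label{lem:decay}
There are $\alpha\in(0,1)$ and $C$, depending only on the structure bounds, such that $e(x,t,r)\le Cr^\alpha$ for every regular problem.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:basic}}

The bounds on $V$ and $\nabla V$, and the upper bound on $\nabla^2V$, were recalled in Section~\ref{sec:classical}. To compare $V(x,t)$ with $V(x,t+\tau)$, use the same control and noise, shifted in time. The two states differ by $O(\tau)$ in $L^2$. The remaining time interval changes the expected cost by $O(\tau)$, by It\^o's formula for $g$. Thus $|\partial_tV|\le C$.

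The antisymmetric part of $(D_jD_kV)$ is of first order, hence bounded. Its symmetric part $S$ satisfies $S\le CI$. By \eqref{eq:hjb}, $\sum c_{jk}S_{jk}\ge-C$ for any control value. Hence $\lambda\Tr(CI-S)$ is bounded, which proves (i).

For (ii), $\dot g=-D_0g-F(x,T,\DD g)$ is bounded and Lipschitz. Apply It\^o's formula to $g$ and freeze the integrand at $(x,T)$. Since $\E|X_s-x|\le C(T-t)^{1/2}$, the error is $O((T-t)^{3/2})$, uniformly in the control. Now minimize.

For (iii), apply $Y$ to \eqref{eq:hjb} and use
\begin{equation}\label{eq:comm}
[Y,D_jD_k]=D_j[Y,D_k]+D_k[Y,D_j]+[[Y,D_j],D_k].
\end{equation}
Applied to a function $\varphi$, the right side is $O(|D\nabla\varphi|+|\nabla\varphi|)$. Only $F_x$ and $F_M$ occur, and on $\{|M|\le C\}$ these are controlled by the structure bounds. \qed

\subsection{Two Compactness Facts}

\paragraph{Fact 1.} \emph{Let $W_n$ be continuous on sets exhausting $\GG_+$ and uniformly bounded on $Q_1$. Suppose that for each $r$, $\ex(W_n;q,r)\le2+o(1)$ locally uniformly in $q$. Then a subsequence converges locally uniformly to a function $W$ with excess at most $2$, and $|W|\le CR^2\log R$ on $Q_R$ for $R\ge2$.}

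The growth bound follows by comparing the best polynomials on consecutive dyadic cylinders. For $q$ in a compact set and $r,\eta\le1$, the best polynomial on $qQ_r$ is then bounded there. Hence the oscillation of $W_n$ on $qQ_{\eta r}$ is at most $4r^2+C\eta+o(1)$, and Arzel\`a--Ascoli applies.

\paragraph{Fact 2.} \emph{Let $W_n\to W$ locally uniformly, with $\partial_z^2W_n\le o(1)$ in one coordinate $z$. Then $\partial_z^-W(q)=\limsup_{n\to\infty,\,q'\to q}\partial_z^-W_n(q')$.}

For the inequality $\ge$, bound $\partial_z^-W_n$ above by a backward difference quotient plus $o(1)$. For $\le$, write that quotient as an average of $\partial^-_zW_n$. In particular, if the functions $\partial_z^-W_n$ are subsolutions, so is $\partial_z^-W$, by the usual stability under upper relaxed limits.

\subsection{Proof of Lemma~\ref{lem:liouville}}

\paragraph{Step 1: strong maximum principle.}
Let a subsolution $\omega$ attain its supremum $S$ at a point with $s=0$. We claim that $\mathcal K=\{y\in\GG:\omega(y,0)=S\}$ is all of $\GG$.

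Suppose a closed Euclidean ball $\bar B=\{|y-y_1|\le\rho\}$ meets $\mathcal K$ only at a boundary point $y_0$, and some $\hat D_k$ is not tangent to it there. Choose a small closed ball $N$ around $y_0$ on which $\hat D_k|y-y_1|^2\ne0$. By upper semicontinuity, there is $s_0>0$ such that $\omega$ stays below $S$ by a fixed amount on $(\bar B\cap\partial N)\times[0,s_0]$. Put
\[
\phi=\exp\big(-\mu(|y-y_1|^2+2\rho^2s/s_0)\big)-\exp(-\mu\rho^2).
\]
For large $\mu$, the term of order $\mu^2$ dominates, so $\partial_s\phi+\sum c_{jk}\hat D_j\hat D_k\phi>0$ on $N\times[0,s_0]$ for all $c\in\mathcal C$.

For small $\e>0$, we have $\omega+\e\phi<S$ on $\partial N\times[0,s_0]$ and on $N\times\{s_0\}$, while $\omega+\e\phi=S$ at $(y_0,0)$. So $\omega+\e\phi$ has a local maximum relative to $\GG_+$. This contradicts the subsolution inequality for $-\e\phi$. By Bony's theorem, $\mathcal K$ is invariant under the flow of each $\hat D_k$. Hence $\mathcal K=\GG$.

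\paragraph{Step 2: blow-down.}
Fix one area coordinate $z$, let $\mathbf e$ be its unit vector, and put $\omega=\partial_z^-W$. Let $P_R$ be a best polynomial for $W$ on $Q_R$, and set $m_R=\partial_zP_R$. By Fact~1, along a sequence $R\to\infty$,
\[
R^{-2}(W-P_R)\circ\delta_R\to W^\infty\quad\text{locally uniformly}.
\]
For each fixed $q$, concavity gives
\begin{equation}\label{eq:slopes}
\frac{W(q+R^2\mathbf e)-W(q)}{R^2}\le\omega(q)\le\frac{W(q)-W(q-R^2\mathbf e)}{R^2}.
\end{equation}
After subtracting $m_R$, the outer terms converge to $W^\infty(\mathbf e)-W^\infty(0)$ and $W^\infty(0)-W^\infty(-\mathbf e)$. So $m_R$ is bounded, and we may assume $m_R\to m_\infty$. The outer terms in \eqref{eq:slopes} then have finite limits $S_-\le S_+$ that do not depend on $q$. Thus $S_-\le\omega\le S_+$ on $\GG_+$.

Taking $q=0$ identifies $S_+$ and $S_-$ as the asymptotic slopes of the concave function $\tau\mapsto W(\tau\mathbf e)$ at $-\infty$ and $+\infty$. Therefore
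\[
W^\infty(\tau\mathbf e)-W^\infty(0)=\min(S_-\tau,S_+\tau)-m_\infty\tau.
\]
The subsolution property is invariant under dilations and under adding constants. By Fact~2, $\partial_z^-W^\infty$ is a subsolution bounded above by $S_+-m_\infty$. It equals $S_+-m_\infty$ at $-\mathbf e$ and $S_--m_\infty$ at $\mathbf e$. Step~1 gives $S_-=S_+$, so $\omega$ is constant. \qed

\subsection{Proof of Lemma~\ref{lem:decay}}

\paragraph{Step 1: choice of scales.}
For $q\in Q_r$, the point $\Gamma_{x,t}(q)$ is within $O(r^2)$ of the time-one flow of $\sum a_k\Sigma_k(\cdot,t)$ from $x$. By Lemma~\ref{lem:basic}(i),
\[
\hat V_{x,t}=V(x,t)+\sum_ka_kD_kV(x,t)+O(r^2)\quad\text{on }Q_r.
\]
So $e\le C$, and best polynomials have bounded coefficients.

Suppose the lemma fails. Then for each $n\ge4$ there is a regular problem, with the given structure bounds, such that $\Lambda_n=\sup r^{-1/n}e(x,t,r)\ge n$. This supremum is finite by smoothness. We omit the index $n$ on the data of the problem. Choose $(x_n,t_n,r_n)$ with
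\[
e_n:=e(x_n,t_n,r_n)\ge\tfrac12\Lambda_nr_n^{1/n}.
\]
Then $r_n\to0$ and $r_n^{1/2}/e_n\to0$. By Lemma~\ref{lem:basic}(ii), $T-t\le Lr^2$ implies $e(x,t,r)\le C_Lr$. Hence $(T-t_n)/r_n^2\to\infty$.

\paragraph{Step 2: the blow-up limit.}
Let $P_n$ be a best polynomial for $\hat V_{x_n,t_n}$ on $Q_{r_n}$. We introduce an extra variable $\xi\in\R^d$ to absorb the error of the chart. Set
\[
\Pi_n(q,\xi)=\big(\Gamma_{x_n,t_n}(\delta_{r_n}q)+r_n^{5/2}\xi,\ t_n+r_n^2s\big),\qquad
W_n=\frac{V\circ\Pi_n-P_n\circ\delta_{r_n}}{e_nr_n^2}.
\]
Lemma~\ref{lem:basic}(i) gives $|\nabla_\xi W_n|\le Cr_n^{1/2}/e_n\to0$ and $\nabla_z^2W_n\le C(r_n^2/e_n)I$. The second identity in \eqref{eq:chart} and the definition of $\Lambda_n$ give
\[
\ex(W_n(\cdot,0);q,r)\le2r^{1/n}+O(r_n/e_n)
\]
for each fixed $r$, locally uniformly in $q$. By Fact~1, a subsequence converges locally uniformly to a function $W(q)$. It is concave in $z$, has excess at most $2$, and satisfies $\ex(W;0,1)=1$.

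\paragraph{Step 3: the limiting equation.}
Define $D_k^n=\hat D_k+\theta_k^n\cdot\nabla_\xi$ and $D_0^n=\partial_s+\theta_0^n\cdot\nabla_\xi$, where
\[
\theta_k^n=r_n^{-3/2}\big[\Sigma_k\circ\Pi_n-(\hat D_k\Gamma_{x_n,t_n})\circ\delta_{r_n}\big],\qquad
\theta_0^n=r_n^{-1/2}\big[\Sigma_0\circ\Pi_n-\Sigma_0(x_n,t_n)\big].
\]
By the chain rule, every smooth $\varphi$ satisfies the exact identities
\[
D_k^n(\varphi\circ\Pi_n)=r_n(D_k\varphi)\circ\Pi_n,\qquad D_0^n(\varphi\circ\Pi_n)=r_n^2\big((\partial_t+D_0)\varphi\big)\circ\Pi_n.
\]
By \eqref{eq:chart} and Taylor's formula, all the $\theta^n$ are $O(r_n^{1/2})$ in $C^1_{\rm loc}$. For an $m\times m$ matrix $S$, put
\[
F_n(S)=e_n^{-1}\big[\partial_sP_n+F\big(x_n,t_n,\hat\DD P_n(0)+(e_nS,0)\big)\big].
\]

Let $\phi(q,\xi)$ be smooth. At an interior local maximum of $W_n-\phi$, the first derivatives vanish and the matrix $D_j^nD_k^n(W_n-\phi)$ is symmetric and nonpositive. The monotonicity and Lipschitz bounds of $F$ then turn \eqref{eq:hjb} into
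\begin{equation}\label{eq:touch}
D_0^n\phi+F_n(D_j^nD_k^n\phi)\ge-O(r_n/e_n),
\end{equation}
locally uniformly. The reverse inequality holds at minima.

Since $W_n$ is locally bounded, fixed steep paraboloids touch it from above and from below inside a fixed compact subset of $\{s>0\}$. So $F_n(0)$ is bounded. The $F_n$ are equi-Lipschitz, concave, and uniformly elliptic with respect to symmetric increments. Along a subsequence, they converge to a function $F_\infty$ with the same properties. Using test functions $\phi(q)\pm|\xi|^2$ in \eqref{eq:touch} and its reverse, we find that $W$ is a viscosity solution of
\begin{equation}\label{eq:limit}
\partial_sW+F_\infty(\hat D_j\hat D_kW)=0\qquad(s>0).
\end{equation}

\paragraph{Step 4: the area derivatives are subsolutions.}
Fix $j<k$ and put $w=[D_j,D_k]V$. By Lemma~\ref{lem:basic}(iii), $\LL|p|^2\ge\lambda|Dp|^2-C$. Therefore
\[
\LL\big(w+r_n|p|^2\big)\ge r_n\lambda|Dp|^2-C(1+|Dp|)\ge-C/r_n.
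\]
The function $\omega_n=e_n^{-1}\big[(w+r_n|p|^2)\circ\Pi_n-\partial_{z_{jk}}P_n\big]$ equals $\partial_{z_{jk}}W_n+O(r_n/e_n)$ locally uniformly. It satisfies
\[
D_0^n\omega_n+\sum_{i,l}c^*_{il}D_i^nD_l^n\omega_n+r_n\sum_l\beta^*_lD_l^n\omega_n\ge-Cr_n/e_n.
\]
At a maximum of $\omega_n-\phi(q)-|\xi|^2$ relative to $\{s\ge0\}$, the $s$-derivative is nonpositive. So the inequality passes to the test function, also when $s=0$. By Fact~2, the upper relaxed limit of $\omega_n$ is $\partial^-_{z_{jk}}W$, which is therefore a subsolution.

\paragraph{Step 5: conclusion.}
Lemma~\ref{lem:liouville} gives $W=h(a,s)+\langle w_0,z\rangle$. By \eqref{eq:limit}, $h$ solves $\partial_sh+F_\infty(\nabla_a^2h+A_0)=0$ on $\R^m\times(0,\infty)$, where $A_0$ is a constant antisymmetric matrix. This equation is concave and uniformly parabolic. Since $|h|\le CR^2\log R$ on $Q_R$, letting $R\to\infty$ in \eqref{eq:EK} shows that $\nabla_a^2h$ and $\partial_sh$ are constant. Hence $W\in\mathcal P$, contradicting $\ex(W;0,1)=1$. \qed

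\section{Proof of Theorem~\ref{thm:smooth}: Smoothness in Every Direction}\label{app:smooth}

We work with the regular approximations of Appendix~\ref{app:ek} and omit $\kappa$. Their Hamiltonians have uniformly bounded derivatives on the range of $M=\DD V$, and the functions $M$ are uniformly H\"older continuous. All constants below are independent of $\kappa$.

Write $\jp y=(1+|y|^2)^{1/2}$ and $\chi(x)=e^{-\jp{x-x_*}}$. Call a function $y$ \emph{controlled} if $\sup_{t,x_*}\int\chi\jp y^r\,\dd x\le C_r$ for every $r<\infty$. We prove by induction on $n\ge1$ that
\[
y=(\nabla^iM,\nabla^ip)_{0\le i\le n-1}
\]
is controlled. For $n=1$, $y$ is bounded. Once the induction is complete, Sobolev embedding bounds every spatial derivative of $V$, and \eqref{eq:hjb} bounds the time derivatives. Letting $\kappa\to0$ then proves the theorem.

Assume that $y$ is controlled, and fix $r\ge4$. Let $Z=([D_j,D_k])_{j<k}$. For a large $K\ge1$ and a small $\e>0$, to be chosen in this order, set
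\[
\mathbf J\varphi=(\DD\varphi,\,KZ\varphi,\,\e\nabla\varphi),\qquad U=\mathbf J\nabla^nV,\qquad v=\mathbf JV-v^\circ.
\]
Here $v^\circ$ is a mollification of $(M,KZV,0)$ that lies within $\e$ of it. Constants $C_0$ do not depend on $K$ or $\e$. Constants $C$ may depend on $K$, and constants $C_\e$ on both.

The components of $ZV$ are differences of components of $M$. So the H\"older estimate lets us choose $v^\circ$ with first and second derivatives bounded by $C_\e$. Since $p$ is bounded, $|v|\le C_0\e$. Put $Q=|Dv|$, so that
\begin{equation}\label{eq:Q}
|DM|,\quad K|DZV|,\quad \e|Dp|\ \le\ Q+C_\e.
\end{equation}
Commuting derivatives shows that $\nabla^nM$ is a linear combination, with smooth bounded coefficients, of $\DD\nabla^nV$ and $y$. It is therefore enough to bound $\int\chi\jp U^r$. The same observation gives
\begin{equation}\label{eq:y}
|Dy|\le C_0(|U|+|y|),\qquad |DDy|\le C_0(|DU|+|U|+|y|).
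\end{equation}

\begin{lemma}[Equations for $v$ and $U$]\label{lem:system}
For some integer $N$, and with $\mathcal R=\jp y^N(1+|Dy|)$, we have $\LL v=\sum_jD_j\Phi_j'+\Psi'$ and $\LL U=\sum_jD_j\Phi_j+\Psi$, where
\begin{align*}
|\Phi'|&\le C_0K^{-1}Q+C_\e,&
|\Phi|&\le C_0K^{-1}|DU|+(CQ+C_\e)\jp U+C\mathcal R,\\
|\Psi'|&\le CQ^2+C_\e,&
|\Psi|&\le(CQ+C_\e)|DU|+(CQ^2+C_\e)\jp U+C\mathcal R.
\end{align*}
\end{lemma}

\paragraph{Step 1: the energy.}
Let $Y=(U,v)$, $\bar\Phi=(\Phi,\Phi')$ and $\bar\Psi=(\Psi,\Psi')$. Set
\[
\mathcal G(Y)=\big(1+|v|^2/\e\big)\jp U^r,\qquad \psi=\jp U^{r/2},\qquad \Xi=\jp U^{r/2-1}|DU|.
\]
We have $\LL\mathcal G(Y)=\mathcal G'[\LL Y]+\sum c^*_{jk}\mathcal G''[D_jY,D_kY]$. Integrate against $\chi$ and integrate by parts, using $|\nabla\chi|\le\chi$ and $|Dc^*|\le C_0(1+|DM|)$. This gives
\begin{align*}
\frac{\dd}{\dd t}\int\chi\mathcal G\ge\int\chi\Big\{&\sum c^*_{jk}\mathcal G''[D_jY,D_kY]-\sum_j\mathcal G''[D_jY,\bar\Phi_j]+\mathcal G'[\bar\Psi]\\
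&-C_0\Big(\mathcal G+\sum_j|\mathcal G'[\bar\Phi_j]|+(1+|DM|)\,|D\mathcal G(Y)|\Big)\Big\}.
\end{align*}
Since $|v|\le C_0\e$, for small $\e$ we have $\psi^2\le\mathcal G\le2\psi^2$ and
\begin{gather*}
\jp U^{r-2}I\le\mathcal G_{UU}\le C_0\jp U^{r-2}I,\qquad \mathcal G_{vv}=2\e^{-1}\psi^2I,\\
|\mathcal G_U|+|\mathcal G_{Uv}|\le C_0\jp U^{r-1},\qquad|\mathcal G_v|\le C_0\psi^2.
\end{gather*}
The first term in braces is therefore at least $\lambda\Xi^2+2\lambda\e^{-1}Q^2\psi^2-C_0Q\psi\Xi$.

\paragraph{Step 2: choice of $K$ and $\e$.}
By Lemma~\ref{lem:system} and \eqref{eq:Q}, the whole expression in braces is at least
\begin{multline*}
\Big(\lambda-\frac{C_0}K\Big)\Big(\Xi^2+\frac{Q^2\psi^2}{\e}\Big)-CQ\psi\,(\Xi+Q\psi)\\
-\big(C_\e\psi+C\jp U^{r/2-1}\mathcal R\big)(\Xi+Q\psi+\psi).
\end{multline*}
Choose $K$ with $C_0/K\le\lambda/2$. Then choose $\e$ so small that the first term absorbs the second with room to spare. Young's inequality gives
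\begin{equation}\label{eq:energy}
\frac{\dd}{\dd t}\int\chi\mathcal G\ge\frac\lambda8\int\chi\Xi^2-C_\e\int\chi\big(\psi^2+\jp U^{r-2}\mathcal R^2\big).
\end{equation}

\paragraph{Step 3: the remainder.}
Pointwise, $\jp y^{2N}|Dy|^2\le\sum_kD_k(\jp y^{2N}y)\cdot D_ky$. Integrate by parts and use \eqref{eq:y} to get
\begin{align*}
\int\chi\jp U^{r-2}\mathcal R^2&\le C_0\int\chi\jp y^{2N+2}\jp U^{r-2}\big(|DU|+\jp U\big)\\
&\le\delta\int\chi\Xi^2+C_\delta\int\chi\big(\psi^2+\jp y^{(2N+2)r}\big)
\end{align*}
for every $\delta>0$. The integral involving $y$ is bounded by the induction hypothesis. For small $\delta$, \eqref{eq:energy} becomes $\frac{\dd}{\dd t}\int\chi\mathcal G\ge-C_\e(1+\int\chi\mathcal G)$. At time $T$, $U$ is bounded in terms of $g$. Gr\"onwall's inequality, applied backward in time, bounds $\int\chi\jp U^r$ and closes the induction.

\subsection{Proof of Lemma~\ref{lem:system}}

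We write $D(O(\cdot))$ for a sum $\sum_jD_j\Phi_j$ with $\Phi$ of the indicated size. For a function $\varphi$, put
\[
\mathcal T_{jk}\varphi=[\partial_t+D_0,D_jD_k]\varphi+F_M\cdot[\DD,D_jD_k]\varphi.
\]
The commutator $[D_iD_l,D_jD_k]$ is a sum of four products, each of two fields $D$ and one bracket $Z$. Moving $Z$ to the right produces terms $DDZ\varphi$ and errors $O(|D\nabla\varphi|+|\nabla\varphi|)$. The other commutators are covered by \eqref{eq:comm}. Pulling one derivative past $F_M$, we obtain
\begin{equation}\label{eq:T}
\mathcal T_{jk}\varphi=D\big(O(|DZ\varphi|)\big)+O\big((1+|DM|)|DZ\varphi|+|D\nabla\varphi|+|\nabla\varphi|\big).
\end{equation}

\paragraph{The equation for $v$.}
Applying $D_jD_k$ to \eqref{eq:hjb} gives $\LL D_jD_kV=\mathcal T_{jk}V+O(1+|DM|^2)$. The other components of $\mathbf JV$ are covered by Lemma~\ref{lem:basic}(iii), and $|\LL v^\circ|\le C_\e$. The bounds on $\Phi'$ and $\Psi'$ follow from \eqref{eq:Q} and \eqref{eq:T}, using $C_\e Q\le Q^2+C_\e^2$.

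\paragraph{The components $\DD\varphi$ and $KZ\varphi$ of $U$.}
Let $\varphi=\partial^\alpha V$ with $|\alpha|=n$, and put $\mathcal E=\LL\varphi$. Differentiate \eqref{eq:hjb} and apply \eqref{eq:comm}, which also holds with $Y=\partial^\alpha$. We find that $\mathcal E$ is a linear function of $D\nabla^nV$ plus a polynomial in $y$, with coefficients smooth in $(x,t,M)$. Both $D\nabla^nV$ and $DD\nabla^nV$ are components of $U$. Hence
\[
|\mathcal E|+|D\mathcal E|\le C_0(1+|DM|)|U|+C_0\mathcal R.
\]
The product rule gives
\begin{align*}
\LL D_jD_k\varphi&=D_j\big(D_k\mathcal E-D_kF_M\cdot\DD\varphi\big)-D_jF_M\cdot D_k\DD\varphi+\mathcal T_{jk}\varphi,\\
\LL D_k\varphi&=D_k\mathcal E-D_kF_M\cdot\DD\varphi+O(|D\nabla\varphi|+|\nabla\varphi|),\\
\LL Z\varphi&=Z\mathcal E-ZF_M\cdot\DD\varphi+O(|D\nabla\varphi|+|\nabla\varphi|).
\end{align*}
In the last line, expand $Z=D_jD_k-D_kD_j$. Then $Z\mathcal E=D(O(|D\mathcal E|))$, and
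\[
ZF_M\cdot\DD\varphi=D\big(O((1+|DM|)|U|)\big)+O\big((1+|DM|)|DU|\big).
\]
Also $|DZ\varphi|\le K^{-1}|DU|$ and $|D\nabla\varphi|+|\nabla\varphi|\le\e^{-1}(|DU|+|U|)$. All these terms obey the stated bounds. The only contribution to $\Phi$ that involves $DU$ comes from \eqref{eq:T}, and it carries the factor $K^{-1}$.

\paragraph{The components $\e\nabla\varphi$ of $U$.}
Differentiate \eqref{eq:hjb} $n+1$ times. In the chain rule, a factor $\nabla^nM$ leaves room for only one further derivative. Express that factor through $\DD\nabla^nV$ and $y$. We obtain
\[
\LL(\e\nabla^{n+1}V)=\sum F_{MM}[\e\,\partial_iM,\Lambda]+O\big(|DU|+\jp U+\jp y^N\big),
\]
where each $\Lambda$ is a linear combination of $\DD\nabla^nV$ with smooth bounded coefficients. By \eqref{eq:comm},
\[
\e\,\partial_iD_jD_kV=D_j(\e D_kp_i)+O(1+\e|Dp|),\qquad \e\,\partial_iD_kV=O(1+\e|Dp|).
\]
Pull $D_j$ to the front and put $Q'=1+|DM|+\e|Dp|$. The sum becomes
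\[
D\big(O(Q'|U|)\big)+O\big(Q'|DU|+Q'^2|U|\big).
\]
By \eqref{eq:Q}, this also obeys the stated bounds. \qed

\section{Proof of Theorem~\ref{thm:sharp}: Sharpness}\label{app:sharp}

Move $(x_0,t_0)$ to the origin, and identify $G$ with the operator $G\cdot\nabla$. Put
\[
\mathcal N(V)=\partial_tV+D_0V+\tfrac12\sum_kD_k^2V-\tfrac12(GV)^2,\qquad\rho=(|x|^2+t^2)^{1/2}.
\]
We work in a small half-neighborhood $\{t\ge0\}$ of the origin. We construct a function $V$ that is singular only at the origin and for which $\mathcal N(V)$ is smooth.

\paragraph{Step 1: the phase.}
Choose $\nu$ orthogonal to all $\Sigma_k(0)$ and $[\Sigma_j,\Sigma_k](0)$, with $\langle\nu,G(0)\rangle>0$. Relabel so that $\Sigma_1(0),\dots,\Sigma_l(0)$ is a basis of the range of $\Sigma(0)$. By hypothesis, $l\ge1$.

The numbers $\langle\nu,D_j\Sigma_k(0)\rangle$ are symmetric in $j,k$. Hence there is a symmetric matrix $S$ with $S\Sigma_k(0)=-\nabla\Sigma_k(0)^\top\nu$ for $k\le l$. The function $\zeta_0=\langle\nu,x\rangle+\frac12x^\top Sx$ satisfies $\nabla D_k\zeta_0(0)=0$ for $k\le l$. The matrix $D_jD_k\zeta_0(0)$ is symmetric, its first $l$ columns vanish, and each row is a combination of the first $l$ rows. So it is zero.

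Solve $D_1\zeta_1=t+|x|^2-D_1\zeta_0$ with $\zeta_1=0$ on the hyperplane $\Sigma_1(0)^\perp$. At $t=0$ the right side is $O(|x|^2)$, so $\zeta_1(x,0)=O(|x|^3)$. Thus $\zeta=\zeta_0+\zeta_1$ satisfies
\[
\nabla\zeta(0)=\nu,\qquad D_k\zeta(0)=D_jD_k\zeta(0)=0,\qquad D_1\zeta=t+|x|^2,\qquad G\zeta>0.
\]

Next choose a smooth $A$ with $(GA)(G\zeta)=(\partial_t+D_0+\frac12\sum D_k^2)\zeta$, and put $Y_0=\partial_t+D_0-(GA)G$. Then $(Y_0+\frac12\sum D_k^2)\zeta=0$, and
\begin{gather*}
\mathcal N(A+W)=\mathcal N(A)-\tfrac12(G\zeta)^2+\mathcal E(W),\\
\mathcal E(W):=\Big(Y_0+\tfrac12\sum D_k^2\Big)W-\tfrac12(GW)^2+\tfrac12(G\zeta)^2.
\end{gather*}
It remains to find $W$, close to $-|\zeta|$, such that every derivative of $\mathcal E(W)$ tends to zero at the origin.

\paragraph{Step 2: the layer equation.}
Set $\ell=|D\zeta|/G\zeta$ and $\omega_k=D_k\zeta/\ell$. Then $C^{-1}\rho^2\le\ell\le C\rho$, and the $\omega_k$ are bounded. We seek $W=\ell^2\Phi(x,t,s)$, evaluated at $s=\zeta/\ell^2$. For a smooth space-time field $Y$, let $\bar Y=Y-2(Y\ell/\ell)\,s\partial_s$. The chain rule gives
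\begin{align}
\mathcal E={}&\tfrac12(G\zeta)^2\big(\Phi_{ss}-\Phi_s^2+1\big)+\sum_k\omega_k\,\ell\bar D_k\Phi_s+\Big(\bar Y_0+\tfrac12\sum_k\bar D_k^2\Big)(\ell^2\Phi)\notag\\
&-(G\zeta)\,\Phi_s\,\bar G(\ell^2\Phi)-\tfrac12\big(\bar G(\ell^2\Phi)\big)^2.\label{eq:layer}
\end{align}
The first term vanishes for $\Phi_0(s)=-\log(2\cosh s)$.

\paragraph{Step 3: a filtration.}
Give weight $0$ to smooth functions and to the $\omega_k$, weight $1$ to smooth functions vanishing at the origin, and weight $2$ to $\ell$. Let $\mathcal A_n$ be the span of products of total weight at least $n$. Its elements are $O(\rho^{n/2})$. We have
\[
Y\ell=\frac{\sum_k\omega_kYD_k\zeta}{(G\zeta)^2}-\ell\,\frac{YG\zeta}{G\zeta},\qquad \ell Y\omega_k=YD_k\zeta-\omega_kY\ell.
\]
Both expressions lie in $\mathcal A_0$. They lie in $\mathcal A_1$ when $Y=D_j$, because $D_jD_k\zeta(0)=0$. By the product rule, $\ell Y$ preserves $\mathcal A_n$, and $\ell D_j$ maps $\mathcal A_n$ into $\mathcal A_{n+1}$.

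Let $\mathcal S_n$ be the span of products of an element of $\mathcal A_n$ with a Schwartz function of $s$. For $\Phi\in\mathcal S_n$, the preceding facts give
\begin{equation}\label{eq:filtration}
\ell\bar D_k\Phi_s\in\mathcal S_{n+1},\qquad\bar Y(\ell^2\Phi)\in\ell\mathcal S_n,\qquad\bar D_k(\ell^2\Phi)\in\ell\mathcal S_{n+1},\qquad\bar D_k^2(\ell^2\Phi)\in\mathcal S_{n+2}.
\end{equation}
These inclusions also hold for $\Phi_0$, with $n=0$. Indeed, $\ell\bar D_k\Phi_0'=-2(D_k\ell)s\Phi_0''$ and $\bar Y(\ell^2\Phi_0)=2\ell(Y\ell)(\Phi_0-s\Phi_0')$, and both $s\Phi_0''$ and $\Phi_0-s\Phi_0'$ are Schwartz functions.

\paragraph{Step 4: correction to all orders.}
By \eqref{eq:filtration}, the expression \eqref{eq:layer} lies in $\mathcal S_1$ when $\Phi=\Phi_0$. If $\Phi\in\Phi_0+\mathcal S_1$, then adding $\Phi_n\in\mathcal S_n$, $n\ge1$, changes \eqref{eq:layer} by
\[
\tfrac12(G\zeta)^2\big(\partial_s^2+2\tanh s\,\partial_s\big)\Phi_n\quad\text{modulo }\mathcal S_{n+1}.
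\]
This ordinary differential operator maps the Schwartz space onto itself. To solve $\varphi''+2\tanh s\,\varphi'=h$, take
\[
\varphi'(s)=\cosh^{-2}s\,\Big(c_0+\int_0^sh(\tau)\cosh^2\tau\,\dd\tau\Big),
\]
which is a Schwartz function. Choose $c_0$ so that $\int\varphi'=0$, and integrate from $-\infty$. By induction, there are $\Phi_n\in\mathcal S_n$ such that \eqref{eq:layer} lies in $\mathcal S_{N+1}$ for $\Phi=\Phi_0+\dots+\Phi_N$.

After the substitution $s=\zeta/\ell^2$, the derivatives of order $i$ of an element of $\mathcal S_n$ lie in $\ell^{-2i}\mathcal S_n$. They are therefore $O(\rho^{n/2-4i})$. Let $\eta$ be a smooth cutoff equal to $1$ near zero, and set
\[
W=\ell^2\Phi_0+\sum_{n\ge1}\eta(\rho/\e_n)\,\ell^2\Phi_n.
\]
Using the spare factor $\ell^2\le C\rho^2$, choose $\e_n\downarrow0$ so that the derivatives of order $i\le n$ of the $n$th term are at most $2^{-n}\rho^{n/2-4i}$. The sum is locally finite away from the origin. Near the origin, the derivatives of order $i\le N$ of $W-\ell^2\sum_{n\le N}\Phi_n$ are $O(\rho^{N/2-4i})$. Since $N$ is arbitrary, every derivative of $\mathcal E(W)$ tends to zero at the origin. So $\mathcal E(W)$ extends smoothly. Moreover, $GW$ is bounded by \eqref{eq:filtration} and the tail estimate, and $W=-|\zeta|+O(\rho^2)$.

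\paragraph{Step 5: the control problem.}
Let $\eta_0$ be a smooth cutoff that equals $1$ near the origin, is supported in our neighborhood, and vanishes near the terminal time. Put $\tilde V=\eta_0(A+W)$ and $f_0=-\mathcal N(\tilde V)$. Then $f_0$ is smooth and compactly supported on $\{t\ge0\}$. Extend it to a $C_c^\infty$ function, and take $R>\sup|G\tilde V|$.

For $t>0$, $\tilde V$ is a smooth solution of the HJB equation with zero terminal value, and the minimizer $-G\tilde V$ lies in $(-R,R)$. Hence $\tilde V=V$ for $t>0$, and for $t=0$ by continuity. Finally,
\[
V(x,0)=A(0)+\langle\nabla A(0),x\rangle-|\langle\nu,x\rangle|+O(|x|^2),
\]
as claimed. \qed

\end{document}
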